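\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\operatorname{Q}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}

\title{Minimax Regret under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which policy to deploy when the true environment is only known to lie in a confidence region around a simulator. The \emph{regret} of a policy is its excess cost over the optimal policy of the true environment. The robust policy can have large regret even when another policy has almost none. We show that averaging the robust and the optimistic Bellman equations removes this defect for all rectangular convex uncertainty sets. If some policy, however adaptive, has worst-case regret \(R^*\), then the resulting \emph{midpoint policy} has regret \(O((R^*)^\alpha)\). The bound does not depend on the number of states or actions, and \(\alpha\) tends to \(1\) as the mismatch shrinks. We prove that \(1/\alpha-1\) is optimal for polynomial-time algorithms up to an absolute factor, unless \(\mathrm{P}=\mathrm{NP}\). For layered problems with \(H\) uncertain steps, the midpoint policy is a \(2^H\)-approximation, and every ratio below \(2^{H-1}\) is NP-hard. For known confidence regions it is learned by a variant of \(\Q\)-learning, which becomes ordinary \(\Q\)-learning when the regions are symmetric.
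\end{abstract}

\section{Introduction}
A policy that is trained in a simulator is eventually run somewhere else. Roy, Xu and Pokutta \cite{roy} model this by placing a confidence region around each transition vector of the simulator. The true environment lies in these regions and may drift within them. They give model-free algorithms for the resulting \emph{robust MDP} \cite{iyengar,nilim}, which asks for the policy with the smallest worst-case cost, and they judge the learned policies by their performance in the true environment.

This performance is naturally measured against what one could have achieved by training in the true environment. The difference is the \emph{regret} of the policy, also called its sim-to-real gap. The smallest worst-case regret of any policy is the \emph{minimax regret} \(R^*\) \cite{savage}. It is the loss that the mismatch makes unavoidable in the instance at hand. We ask how close an efficient algorithm can come to it.

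Neither the robust nor the nominal policy comes close in general. Regret is harder to control than worst-case cost because the same transition probabilities drive both the agent and the policy it is compared with. Nature's choices at different states are therefore coupled, even when the uncertainty sets are rectangular. We show that a Bellman equation nevertheless does essentially as well as any efficient algorithm can. It values each transition at the \emph{midpoint} of its best and worst cases.

To state the results, scale all values to \([0,1]\). Let \(\vartheta\) be the discount factor and let \(r\) bound the total variation diameter of the uncertainty sets. Put
\begin{align}\label{eq:parameters}
 \Lambda\coloneqq\frac1{1-\vartheta},\qquad
 \mu\coloneqq\frac{r\vartheta}{1-\vartheta},\qquad
 \kappa\coloneqq\frac1{\log_2(1+1/\mu)}.
\end{align}
Thus \(\mu\) is the mismatch accumulated over the effective horizon. The number \(\kappa\) tends to \(0\) with \(\mu\) and is of order \(\mu\) when \(\mu\) is large.

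\paragraph{Contribution.} Our results are the following.
\begin{enumerate}
\item The midpoint policy has worst-case regret
\[
 O\!\left(\Lambda^2\,(R^*)^{1/(1+42\kappa)}\right)
\]
(Theorem~\ref{thm:main}). This holds for all \(\vartheta\) and \(r\) if the environment may drift, and for \(\vartheta(1+8r)\le1\) if it is fixed. The benchmark \(R^*\) allows randomized policies that learn during deployment. The regret is also at most \(2R^*+2\mu^2\), and at most \(2^HR^*\) in layered problems with \(H\) uncertain steps (Theorem~\ref{thm:reflection}).

\item Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm attains an exponent above \(1/(1+\kappa/2)\), whatever \(\vartheta\) and \(r\) are (Theorem~\ref{thm:hard-discounted}). None attains a ratio below \(2^{H-1}\) in layered problems (Theorem~\ref{thm:hard-layered}). This determines the best exponent up to the constant in front of \(\kappa\), and the best ratio up to a factor \(2\).

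\item The midpoint policy is learned by the robust \(\Q\)-iteration of \cite{roy} with the support function replaced by its \emph{odd part} (Theorem~\ref{thm:q}). For symmetric regions inside the simplex the odd part vanishes. Ordinary \(\Q\)-learning then has all of the above guarantees. The robust policy has none of them: its regret can be about \(\vartheta\mu/(1+\mu)\) while \(R^*\) is arbitrarily small (Lemma~\ref{lem:failure}).
\end{enumerate}

\paragraph{Related Work.}
Work following \cite{roy} has produced model-free algorithms and sharp sample bounds for the worst-case cost, see e.g., \cite{wangzou,shi,jiao}. That a robust optimal policy can be dominated by another policy is pointed out in \cite{abate}. Regret in the true environment is the criterion used in the theory of domain randomization \cite{chen} and in unsupervised environment design \cite{dennis}.

Minimax regret in MDPs was studied for uncertain rewards in \cite{xumannor,regan}, and Xu and Mannor \cite{xumannor} proved that exact optimization is NP-hard. Regret against a baseline policy under uncertain transitions is NP-hard as well \cite{ghavamzadeh}. Algorithms for uncertain transitions include optimization over a list of sampled models \cite{ahmed,rigter,lutz} and the computation of worst-case priors \cite{buening}. The dynamic program of \cite{rigter} uses the optimal values of every model in the list, and the list describing a rectangular set is exponentially long. We know of no earlier polynomial-time algorithm for general rectangular sets whose regret is bounded in terms of \(R^*\), and of no matching inapproximability result.

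The closest positive result is due to Kasperski and Zieli\'nski \cite{kz}. For linear problems with interval costs, they show that optimizing the midpoint costs approximates the minimax regret within a factor \(2\). Theorem~\ref{thm:reflection} carries this idea over to uncertain dynamics, where the objective is no longer linear. The midpoint operator itself is classical: it is the criterion of Hurwicz \cite{hurwicz} with weight \(1/2\), applied at every step, as in tug-of-war games \cite{pssw}. What is new is its regret guarantee and its optimality. Our reductions start from Label Cover \cite{almss,raz} and hash the labels in the spirit of Feige's partition systems \cite{feige}.

\section{Preliminaries}\label{sec:prelim}
We consider an MDP with a state space \(\mathcal X\) of size \(n\), a finite action space \(\mathcal A\), and a discount factor \(\vartheta\in(0,1)\). Costs satisfy \(0\le c(i,a)\le1-\vartheta\), so all values lie in \([0,1]\). A \emph{policy of the agent} may be randomized and may depend on the whole history. We write \(\Delta_n\) for the probability simplex and \(\sigma_P(v)\coloneqq\max_{q\in P}q^\top v\) for the support function of a compact set \(P\).

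\begin{definition}[Uncertainty sets]
Every pair \((i,a)\) has a simulator transition vector \(p^a_i\) and a confidence region \(U^a_i\). The \emph{uncertainty set} \(\mathcal P^a_i\coloneqq p^a_i+U^a_i\) is a nonempty compact convex subset of \(\Delta_n\). We fix \(r\in(0,1]\) such that \(\norm{q-q'}_1\le2r\) whenever \(q,q'\) lie in the same uncertainty set.
\end{definition}

A \emph{policy of nature} \(\tau\) selects a transition vector \(\tau_t(i,a)\in\mathcal P^a_i\) for every time \(t\ge0\) and every pair \((i,a)\). In the \emph{drifting model} all such sequences are allowed, as in \cite{roy}. In the \emph{fixed model}, \(\tau_t\) does not depend on \(t\). Statements that name no model hold in each of the two. Let \(v^\pi_\tau(i)\) be the expected discounted cost of \(\pi\) from state \(i\), and let \(v^*_\tau(i)\coloneqq\min_\pi v^\pi_\tau(i)\).

\begin{definition}[Regret]
The regret of \(\pi\) from state \(i\) is \(\Reg_i(\pi,\tau)\coloneqq v^\pi_\tau(i)-v^*_\tau(i)\ge0\). We put
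\[
 R_i(\pi)\coloneqq\sup_\tau\Reg_i(\pi,\tau),\quad
 R^*_i\coloneqq\inf_\pi R_i(\pi),\quad
 R(\pi)\coloneqq\max_iR_i(\pi),\quad
 R^*\coloneqq\max_iR^*_i.
\]
\end{definition}

A policy knows its initial state, so \(R^*=\inf_\pi R(\pi)\). By the simulation lemma \cite{kearns}, a policy that is optimal for some admissible \(\tau\) has regret at most \(2\mu\). The next example shows that little more can be said about the two usual choices.

In all our examples, \(\good\) and \(\bad\) are absorbing states of value \(0\) and \(1\), and all other costs are \(0\). Only the initial state \(i_0\) offers a choice of action. A \emph{lazy} state stays where it is with probability \(1-r\). Otherwise it moves according to an \emph{exit distribution}, which nature picks from a given set. Its holding time \(T\) is geometric, with
\begin{align}\label{eq:theta}
 \theta\coloneqq\E\,\vartheta^T=\frac{r\vartheta}{1-(1-r)\vartheta}=\frac{\mu}{1+\mu}=2^{-1/\kappa}.
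\end{align}

\begin{lemma}\label{lem:failure}
For all \(\vartheta\), \(r\) and \(0<\varepsilon<\theta\), there is an instance with \(R^*\le\varepsilon\) in which the robust policy has regret \(\vartheta(\theta-\varepsilon)\). Its only nontrivial uncertainty set is a segment. If the simulator is a suitable endpoint of this segment, the nominal policy has the same regret.
\end{lemma}
\begin{proof}
At \(i_0\), action \(1\) leads to \(\bad\) with probability \(\theta-\varepsilon\) and to \(\good\) otherwise. Action \(2\) leads to a lazy state whose exit distribution is any mixture of \(\good\) and \(\bad\). The cost of action \(1\) is \(\vartheta(\theta-\varepsilon)\), and that of action \(2\) ranges over \([0,\vartheta\theta]\). Their worst-case regrets are therefore \(\vartheta(\theta-\varepsilon)\) and \(\vartheta\varepsilon\). The robust policy plays action \(1\). So does the nominal policy if the simulator always exits to \(\bad\).
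\end{proof}

\section{Midpoint dynamic programming algorithms}\label{sec:midpoint}
In this section we define the midpoint policy, show how to learn it, and prove the two regret bounds that follow from a symmetry argument.

\subsection{The midpoint Bellman equation}
For \(\Q\)-factors \(\Q\) with value vector \(v(i)\coloneqq\min_a\Q(i,a)\), define
\begin{align}\label{eq:operator}
 (M\Q)(i,a)\coloneqq c(i,a)+\frac\vartheta2\left(\max_{q\in\mathcal P^a_i}q^\top v+\min_{q\in\mathcal P^a_i}q^\top v\right).
\end{align}
The maximum and the minimum are \(1\)-Lipschitz in \(\norm{\cdot}_\infty\), so \(M\) is a \(\vartheta\)-contraction. It also preserves the range \([0,1]\).

\begin{definition}[Midpoint policy]
Let \(\overline{\Q}\) be the fixed point of \(M\) and let \(\bar v\) be its value vector. A \emph{midpoint policy} is a deterministic stationary policy \(\bar\pi\) with \(\bar\pi(i)\in\arg\min_a\overline{\Q}(i,a)\) for all \(i\).
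\end{definition}

Write a maximizer and a minimizer of \(q^\top\bar v\) over \(\mathcal P^a_i\) as \(\bar p(i,a)+x(i,a)\) and \(\bar p(i,a)-x(i,a)\). By convexity, \(\bar p\) is a fixed policy of nature, and \(\overline{\Q}\) solves its ordinary Bellman equation. Define the \emph{gap} and the \emph{width}
\[
 g(i,a)\coloneqq\overline{\Q}(i,a)-\bar v(i)\ge0,\qquad
 w(i,a)\coloneqq x(i,a)^\top\bar v\in[0,r/2].
\]
For a policy of nature \(\tau\) put
\[
 y^\tau_t(i,a)\coloneqq\big(\tau_t(i,a)-\bar p(i,a)\big)^\top\bar v\in[-w(i,a),w(i,a)].
\]

\begin{lemma}\label{lem:identity}
For all \(\pi\), \(\tau\) and \(i\),
\[
 v^\pi_\tau(i)-\bar v(i)=\sum_{t\ge0}\vartheta^t\,\E^\pi_\tau\big[g(i_t,a_t)+\vartheta\,y^\tau_t(i_t,a_t)\big],
\]
where \((i_t,a_t)\) is the trajectory started at \(i\).
\end{lemma}
\begin{proof}
We have \(c(j,a)+\vartheta\,\tau_t(j,a)^\top\bar v-\bar v(j)=g(j,a)+\vartheta\,y^\tau_t(j,a)\). Evaluate this at \((i_t,a_t)\), multiply by \(\vartheta^t\), take expectations and sum over \(t\). The terms in \(\bar v\) telescope.
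\end{proof}

\subsection{Midpoint \(\Q\)-learning}
Suppose that the regions \(U^a_i\) are known and that \(p^a_i\) can only be sampled. On observing a simulated transition from \((i,a)\) to \(j\), the \emph{midpoint \(\Q\)-iteration} sets
\begin{align}\label{eq:q}
 \Q_{t+1}(i,a)\coloneqq(1-\gamma_t)\Q_t(i,a)+\gamma_t\left(c(i,a)+\vartheta v_t(j)+\vartheta\,\frac{\sigma_{U^a_i}(v_t)-\sigma_{U^a_i}(-v_t)}2\right).
\end{align}

\begin{theorem}\label{thm:q}
Suppose each step length \(\gamma_t\in[0,1]\) is chosen before \(j\) is drawn, and that \(\sum\gamma_t=\infty\) and \(\sum\gamma_t^2<\infty\) along the updates of every pair. Then with probability \(1\), \(\Q_t\to\overline{\Q}\), and from some time on every greedy policy for \(\Q_t\) is a midpoint policy.
\end{theorem}
\begin{proof}
The target in \eqref{eq:q} is \((M\Q_t)(i,a)\) plus a noise term of conditional mean \(0\) and conditional variance at most \(\norm{\Q_t}_\infty^2\). Asynchronous stochastic approximation of a maximum-norm contraction with such noise and step lengths converges almost surely to the fixed point \cite[Proposition~4.4]{bt}. Once the error is less than half of the smallest positive gap, only actions of gap \(0\) are greedy.
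\end{proof}

\begin{remark}\label{rem:odd}
The robust iteration of \cite{roy} has \(\sigma_{U^a_i}(v_t)\) where \eqref{eq:q} has its odd part. If \(U^a_i=-U^a_i\), as for an ellipsoid that fits inside the simplex, then \eqref{eq:q} is ordinary \(\Q\)-learning. A symmetric region acquires an odd part only when the simplex cuts it, and these are the constraints that the proxy regions of \cite{roy} drop. A cut region depends on \(p^a_i\) and has to be estimated from the simulator. We do not analyze that estimation.
\end{remark}

\begin{remark}\label{rem:poly}
Suppose the data are rational and the uncertainty sets are polytopes given by their vertices. Then \(\bar p(i,a)\) can be taken to be an average of two vertices, and \(\bar v\) solves a linear system in these vectors. Every positive gap is thus at least \(2^{-L}\), with \(L\) polynomial in the input size. Hence \(O(\Lambda L)\) iterations of \(M\) give an exact midpoint policy, in polynomial time for each fixed \(\vartheta\).
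\end{remark}

\subsection{Regret bounds by reflection}
An uncertainty set need not be symmetric, but its image under \(q\mapsto q^\top\bar v\) is an interval. Define the \emph{reflection} \(\tau'\) of \(\tau\) by
\[
 \tau'_t(i,a)\coloneqq\bar p(i,a)-\frac{y^\tau_t(i,a)}{w(i,a)}\,x(i,a),
\]
with \(0/0\coloneqq0\). It is a policy of nature, it is fixed if \(\tau\) is, and \(y^{\tau'}=-y^\tau\).

\begin{definition}[Layered problems]
A state is \emph{uncertain} if one of its uncertainty sets is not a singleton. The problem is \emph{layered of depth \(H\)} from \(i\) if, over all policies of the agent and of nature, each uncertain state can be reached from \(i\) at no more than one time, and at most \(H\) different times occur in this way.
\end{definition}

\begin{theorem}\label{thm:reflection}
For every state \(i\) we have \(R_i(\bar\pi)\le2R_i^*+2\mu^2\). If the problem is layered of depth \(H\) from \(i\), then \(R_i(\bar\pi)\le2^HR_i^*\).
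\end{theorem}
\begin{proof}
Fix \(\tau\) and any policy \(\pi\). The laws of \((i_t,a_t)\) under \(\tau\) and \(\tau'\) are within total variation distance \(tr\), and \(y^\tau_t\) takes values in \([-r/2,r/2]\). Hence
\[
 \left|\sum_t\vartheta^{t+1}\left(\E^\pi_\tau\,y^\tau_t+\E^\pi_{\tau'}\,y^{\tau'}_t\right)\right|\le\sum_t\vartheta^{t+1}tr^2=\mu^2.
\]
Gaps are nonnegative and vanish along \(\bar\pi\). Lemma~\ref{lem:identity} therefore gives
\[
 v^{\bar\pi}_\tau(i)+v^{\bar\pi}_{\tau'}(i)\le2\bar v(i)+\mu^2\le v^\pi_\tau(i)+v^\pi_{\tau'}(i)+2\mu^2.
\]
Subtract \(v^*_\tau(i)+v^*_{\tau'}(i)\) and use \(\Reg_i(\bar\pi,\tau')\ge0\). This yields \(\Reg_i(\bar\pi,\tau)\le2R_i(\pi)+2\mu^2\).

In the layered case, group the reachable uncertain states by the time at which they can be reached. Toss an independent fair coin for each group. Let \(\tilde\tau\) use \(\tau'\) on the groups whose coin shows heads, and \(\tau\) elsewhere. The law of \((i_t,a_t)\) depends only on the coins of earlier times, so the term \(y^{\tilde\tau}_t(i_t,a_t)\) has mean \(0\). By Lemma~\ref{lem:identity},
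\[
 \E\,v^{\bar\pi}_{\tilde\tau}(i)=\bar v(i)\le\E\,v^\pi_{\tilde\tau}(i).
\]
Thus \(\E\Reg_i(\bar\pi,\tilde\tau)\le R_i(\pi)\). Regret is nonnegative and \(\tilde\tau=\tau\) with probability at least \(2^{-H}\), which proves the second claim.
\end{proof}

\section{Regret bounds for unbounded horizons}\label{sec:main}
The first bound of Theorem~\ref{thm:reflection} does not vanish with \(R^*\), and the second loses a factor \(2\) per step however small the mismatch is. In this section we prove a bound with neither drawback. We first compare \(\bar\pi\) with a good stationary policy, which leads to a signed sum that is bounded below under every policy of nature. We then show that this one-sided bound controls the sum of the absolute values of the terms.

\subsection{Reduction to signed flows}
\begin{lemma}\label{lem:competitor}
There is a stationary randomized policy \(\pi^\circ\) with \(R(\pi^\circ)\le\Lambda R^*\) and \(\sum_a\pi^\circ(a\mid i)\,g(i,a)\le R^*\) for every \(i\).
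\end{lemma}
\begin{proof}
Let \(\Q^*_\tau(i,a)\) be the optimal cost under \(\tau\) when the first action is \(a\). A policy whose first action at \(i\) has law \(\xi\) costs at least \(\sum_a\xi(a)\Q^*_\tau(i,a)\). Take policies whose worst-case regret from \(i\) tends to \(R^*_i\), and let \(\pi^\circ(\cdot\mid i)\) be a limit point of the laws of their first actions. Then
\begin{align}\label{eq:local}
 \sum_a\pi^\circ(a\mid i)\Q^*_\tau(i,a)-v^*_\tau(i)\le R^*\qquad\text{for all }i\text{ and }\tau.
\end{align}
The choice \(\tau=\bar p\) gives the second claim. By telescoping, the regret of \(\pi^\circ\) is the expected discounted sum of the left side of \eqref{eq:local}, evaluated at \(i_t\) and at \(\tau\) shifted by \(t\) steps. Shifts of \(\tau\) are again policies of nature, which gives the first claim.
\end{proof}

We treat both models together. A \emph{row} \(\omega\) is a pair \((j,a)\) in the fixed model and a triple \((t,j,a)\) in the drifting model. In either case a policy of nature is a free choice of a vector \(\tau_\omega\) from the uncertainty set of each row. A \emph{flow} is an absolutely summable real function on the rows. A \emph{source} \(J\) assigns to each row a vector \(J_\omega\in\R^n\), with \(\sum_\omega\norm{J_\omega}_1<\infty\). Products are taken row by row, so a flow \(\nu\) and a policy of nature \(\tau\) give the source \(\nu\tau\).

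Let \(S\) be the linear map that discounts a source, moves it to the next state, and splits it among the actions according to \(\pi^\circ\):
\[
 (SJ)_{(t+1,j,a)}\coloneqq\vartheta\,\pi^\circ(a\mid j)\sum_{j',a'}J_{(t,j',a')}(j).
\]
In the drifting model \(SJ\) vanishes at time \(0\). In the fixed model we delete the time indices from the formula. The map \(S\) has \(\ell_1\) norm at most \(\vartheta\).

Fix a state \(i\). Let \(\pi'\) play \(\bar\pi(i)\) once and follow \(\pi^\circ\) afterwards. Let \(\nu^\tau\) be the discounted occupancy measure of \(\pi'\) on the rows minus that of \(\pi^\circ\), both started at \(i\). It is the unique solution of
\begin{align}\label{eq:flow}
 \nu^\tau=\nu^{\mathrm{in}}+S(\nu^\tau\tau),
\end{align}
where \(\nu^{\mathrm{in}}\) is the difference of the two initial distributions and has \(\ell_1\) norm at most \(2\). Define
\[
 Y(\tau)\coloneqq\vartheta\sum_\omega\nu^\tau_\omega\,y^\tau_\omega,\qquad
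 W(\nu)\coloneqq\vartheta\sum_\omega|\nu_\omega|\,w_\omega.
\]

\begin{lemma}\label{lem:reduction}
Let \(f\coloneqq2\Lambda R^*\). Then \(Y(\tau)\ge-f\) for all \(i\) and \(\tau\), and
\[
 R(\bar\pi)\le2\Lambda^2R^*+\Lambda\sup_{i,\tau}W(\nu^\tau).
\]
\end{lemma}
\begin{proof}
Put \(A_i(\tau)\coloneqq v^{\pi'}_\tau(i)-v^{\pi^\circ}_\tau(i)\). By Lemma~\ref{lem:competitor}, \(A_i(\tau)\ge-\Lambda R^*\). By the same lemma, the expected discounted sum of gaps lies in \([0,\Lambda R^*]\) for both \(\pi'\) and \(\pi^\circ\). Lemma~\ref{lem:identity} then gives \(|A_i(\tau)-Y(\tau)|\le\Lambda R^*\). This proves the first claim, and also \(A_i(\tau)\le\Lambda R^*+W(\nu^\tau)\).

By the performance difference identity \cite{kakade}, \(v^{\bar\pi}_\tau-v^{\pi^\circ}_\tau\) is the expected discounted sum along \(\bar\pi\) of \(A_{i_t}\), evaluated at \(\tau\) shifted by \(t\) steps. Hence \(R(\bar\pi)\le R(\pi^\circ)+\Lambda\sup_{i,\tau}A_i(\tau)\), and the second claim follows.
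\end{proof}

\subsection{Hostile flows}
To use the lower bound on \(Y\), we let nature spend two thirds of each row on making the corresponding term negative. The remaining third follows an arbitrary policy of nature \(z\). For a flow \(\nu\), define the source
\[
 N_z(\nu)\coloneqq\tfrac13\,\nu z+\tfrac23\left(\nu\bar p-|\nu|\,x\right).
\]

\begin{lemma}\label{lem:hostile}
For every policy of nature \(z\), the equation \(\nu=\nu^{\mathrm{in}}+SN_z(\nu)\) has a unique solution \(\nu[z]\), which we call a \emph{hostile flow}. It has the following properties.
\begin{enumerate}
\item[(i)] \(\nu[z]=\nu^{\tau[z]}\) for some policy of nature \(\tau[z]\), and \(W(\nu[z])\le3f\).
\item[(ii)] For any two policies of nature \(z,\tilde z\), there is a policy of nature \(\tau'\) such that \(D\coloneqq\nu[\tilde z]-\nu[z]\) satisfies
\[
 D=S\!\left(D\tau'+\tfrac13\,\nu[z](\tilde z-z)\right).
\]
\end{enumerate}
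\end{lemma}
\begin{proof}
For two flows \(\nu,\tilde\nu\), write \(|\tilde\nu|-|\nu|=s(\tilde\nu-\nu)\) with \(s_\omega\in[-1,1]\). Then
\begin{align}\label{eq:difference}
 N_z(\tilde\nu)-N_z(\nu)=(\tilde\nu-\nu)\left(\tfrac13z+\tfrac23(\bar p-sx)\right).
\end{align}
The last factor is a policy of nature by convexity. So \(\nu\mapsto\nu^{\mathrm{in}}+SN_z(\nu)\) is a \(\vartheta\)-contraction in \(\ell_1\) and has a unique fixed point.

This fixed point solves \eqref{eq:flow} for \(\tau[z]\coloneqq\frac13z+\frac23(\bar p-\operatorname{sign}(\nu[z])\,x)\). In every row,
\[
 \nu[z]\,y^{\tau[z]}=\tfrac13\nu[z]\,y^z-\tfrac23|\nu[z]|\,w\le-\tfrac13|\nu[z]|\,w.
\]
Summing gives \(-f\le Y(\tau[z])\le-\frac13W(\nu[z])\), which proves (i).

For (ii), subtract the two fixed point equations. Then use \(N_{\tilde z}(\nu)-N_z(\nu)=\frac13\nu(\tilde z-z)\) and apply \eqref{eq:difference} with \(\tilde z\) in place of \(z\).
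\end{proof}

Hostile flows have small \(W\). We will expand an arbitrary flow \(\nu^\tau\) in hostile flows, with a remainder that shrinks geometrically.

For large \(\mu\) we need to measure the remainder with a stronger discount \(\lambda\) and to truncate time at some \(T\). We allow two settings. The first, available in both models, is \(\lambda=\vartheta\) and \(T=\infty\); here all powers of \(\lambda/\vartheta\) are read as \(1\), and \(\vartheta^T\) as \(0\). The second, for the drifting model only, is any \(\lambda\in(0,\vartheta]\) and any integer \(T\ge0\). Put
\[
 \mu_\lambda\coloneqq\frac{r\lambda}{1-\lambda},\qquad
 \norm{\nu}\coloneqq\sum_\omega(\lambda/\vartheta)^{t(\omega)}|\nu_\omega|,
\]
where \(t(\omega)\) is the time of the row. Define \(\norm{J}\) in the same way, with \(\norm{J_\omega}_1\) in place of \(|\nu_\omega|\). Then \(\norm{SJ}\le\lambda\norm J\).

\begin{lemma}\label{lem:expansion}
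For every policy of nature \(\tau\) and every integer \(k\ge0\),
\[
 W(\nu^\tau)\le4\cdot12^kf+\mu\,(\vartheta/\lambda)^T(4\mu_\lambda)^{k+1}+\mu\,\vartheta^T.
\]
\end{lemma}
\begin{proof}
Let \(W_T\) be the part of the sum \(W\) over rows of time less than \(T\), with \(W_\infty=W\). It is a seminorm. Since \(w\le r/2\),
\begin{align}\label{eq:B}
 W_T(\nu)\le B\norm\nu,\qquad\text{where }B\coloneqq\frac{\vartheta r}2(\vartheta/\lambda)^T.
\end{align}
The rows of time \(t\) carry absolute mass at most \(2\vartheta^t\) in \(\nu^\tau\). Hence \(W(\nu^\tau)\le W_T(\nu^\tau)+\mu\vartheta^T\), and it remains to bound \(W_T(\nu^\tau)\).

For a source \(J\), let \(F_\tau J\) be the solution \(D\) of \(D=S(D\tau+J)\). The map \(F_\tau\) is linear and \(\norm{F_\tau J}\le\frac\lambda{1-\lambda}\norm J\). Subtracting the defining equations gives, for any two policies of nature,
\begin{align}
 F_\tau J&=F_{\tau'}J+F_\tau\big((F_{\tau'}J)(\tau-\tau')\big),\label{eq:resolvent}\\
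 \nu^\tau&=\nu^{\tau'}+F_\tau\big(\nu^{\tau'}(\tau-\tau')\big).\label{eq:resolvent2}
\end{align}

Call \(J\) an \emph{elementary source of size \(\eta\)} if
\[
 J=s\,\nu[z]\,(z'-z)\qquad\text{and}\qquad\eta=\norm{s\,\nu[z]}
\]
for policies of nature \(z,z'\) and numbers \(s_\omega\in[0,1]\). Such a source has \(\norm J\le2r\eta\), and so \(\norm{F_{\tau'}J}\le2\mu_\lambda\eta\) for every \(\tau'\). We claim that every elementary source of size \(\eta\) satisfies
\begin{align}\label{eq:induction}
 W_T(F_\tau J)\le a_kf+2\mu_\lambda(4\mu_\lambda)^kB\eta,\qquad a_k\coloneqq\tfrac{18}{11}(12^k-1).
\end{align}

For \(k=0\) this follows from \eqref{eq:B}. Assume it for \(k\), and let \(J\) be as above. By convexity, \(\tilde z\coloneqq z+s(z'-z)\) is a policy of nature. Put \(D\coloneqq\nu[\tilde z]-\nu[z]\). Lemma~\ref{lem:hostile}(ii) says that \(3D=F_{\tau'}J\) for some \(\tau'\). Together with Lemma~\ref{lem:hostile}(i) and \eqref{eq:resolvent}, this gives
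\begin{align}\label{eq:step}
 W_T(3D)\le18f,\qquad\norm{3D}\le2\mu_\lambda\eta,\qquad F_\tau J=3D+3F_\tau\big(D(\tau-\tau')\big).
\end{align}

We now split the new source \(D(\tau-\tau')\) into elementary ones. There are \(s^1_\omega,s^2_\omega\in[0,1]\) with
\[
 D=s^1\nu[\tilde z]-s^2\nu[z]\qquad\text{and}\qquad|D|=s^1|\nu[\tilde z]|+s^2|\nu[z]|.
\]
Indeed, in a row where the two flows are nonzero with the same sign, assign all of \(D\) to the one of larger absolute value. In every other row take \(s^1_\omega=s^2_\omega=1\). Then
\[
 D(\tau-\tau')=s^1\nu[\tilde z](\tau-\tilde z)-s^1\nu[\tilde z](\tau'-\tilde z)-s^2\nu[z](\tau-z)+s^2\nu[z](\tau'-z).
\]
This is a signed sum of four elementary sources whose sizes add up to \(2\norm D\). The induction hypothesis and \eqref{eq:step} yield
\begin{align*}
 W_T(F_\tau J)&\le18f+3\left(4a_kf+2\mu_\lambda(4\mu_\lambda)^kB\cdot2\norm D\right)\\
 &\le(18+12a_k)f+2\mu_\lambda(4\mu_\lambda)^{k+1}B\eta.
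\end{align*}
Since \(18+12a_k=a_{k+1}\), this proves \eqref{eq:induction}.

Finally, take any \(z\) and apply \eqref{eq:resolvent2} with \(\tau'=\tau[z]\):
\[
 \nu^\tau=\nu[z]+F_\tau\big(\nu[z](\tau-z)\big)-F_\tau\big(\nu[z](\tau[z]-z)\big).
\]
Both sources are elementary, of size \(\norm{\nu[z]}\le2\Lambda\). Therefore
\[
 W_T(\nu^\tau)\le(3+2a_k)f+(4\mu_\lambda)^{k+1}\,2\Lambda B.
\]
The lemma follows, because \(3+2a_k\le4\cdot12^k\) and \(2\Lambda B=\mu(\vartheta/\lambda)^T\).
\end{proof}

\subsection{Regret analysis}
The following theorem is our main guarantee. Its constants do not depend on the numbers of states and actions or on the shapes of the uncertainty sets.

\begin{theorem}\label{thm:main}
For every integer \(k\ge0\), every midpoint policy satisfies
\begin{align}\label{eq:main-k}
 R(\bar\pi)\le10\cdot12^k\Lambda^2R^*+\Lambda\mu\,(4\mu)^{k+1}.
\end{align}
Moreover, there is an absolute constant \(C\) such that
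\begin{align}\label{eq:main-power}
 R(\bar\pi)\le C\Lambda^2\,(R^*)^{1/(1+42\kappa)}.
\end{align}
Inequality~\eqref{eq:main-power} holds for all \(\vartheta\) and \(r\) in the drifting model, and for \(\vartheta(1+8r)\le1\) in the fixed model.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:reduction} and~\ref{lem:expansion} give
\begin{align}\label{eq:general}
 R(\bar\pi)\le10\cdot12^k\Lambda^2R^*+\Lambda\mu\left((\vartheta/\lambda)^T(4\mu_\lambda)^{k+1}+\vartheta^T\right).
\end{align}
With \(\lambda=\vartheta\) and \(T=\infty\) this is \eqref{eq:main-k}. For \eqref{eq:main-power} it suffices to prove, with an absolute constant \(C'\), that
\begin{align}\label{eq:delta}
 R(\bar\pi)\le C'\Lambda^2\left(\delta^{-42\kappa}R^*+\delta\right)\qquad\text{for all }\delta\in(0,1].
\end{align}
One then takes \(\delta=(R^*)^{1/(1+42\kappa)}\), or lets \(\delta\to0\) if \(R^*=0\). We use \(\mu\le\Lambda\) in both of the following cases.

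Suppose \(\vartheta(1+8r)\le1\), that is, \(\mu\le1/8\). Take \(k=\lfloor\ln(1/\delta)/\ln(1/(4\mu))\rfloor\) in \eqref{eq:main-k}, so that \((4\mu)^{k+1}\le\delta\). In this range \(1+1/\mu\le(4\mu)^{-4}\). Hence \(12^k\le\delta^{-4\kappa\log_212}\le\delta^{-15\kappa}\), which proves \eqref{eq:delta}.

Suppose \(\mu>1/8\), in the drifting model. Take
\[
 \lambda=\frac1{1+8r}<\vartheta,\qquad
 T=\left\lceil\frac{\ln(1/\delta)}{\ln(1/\vartheta)}\right\rceil,\qquad
 k=\lceil T\log_2(1+8r)\rceil.
\]
Then \(4\mu_\lambda=1/2\), and the bracket in \eqref{eq:general} is at most \(2\vartheta^T\le2\delta\). Bernoulli's inequality gives \(1+1/\mu\le\vartheta^{-1/r}\), and therefore
\[
 \frac{\ln(1+8r)}{\ln(1/\vartheta)}\le\frac{8r}{\ln(1/\vartheta)}\le\frac{8\kappa}{\ln2}.
\]
It follows that \((1+8r)^T\le9\,\delta^{-8\kappa/\ln2}\). Since \(8\log_212/\ln2<42\), we get \(12^k\le12\cdot9^{\log_212}\,\delta^{-42\kappa}\). This proves \eqref{eq:delta}.
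\end{proof}

\section{Hardness of approximation}\label{sec:hardness}
In this section we show that no efficient algorithm does substantially better than the midpoint policy. Uncertainty sets are given as convex hulls of listed rational points, as in Remark~\ref{rem:poly}. An algorithm that finds a policy must at least output the probabilities of its first actions. Our instances have only one decision, so nothing else about its output matters.

\subsection{Label Cover with hashed labels}
A Label Cover instance is a bipartite graph in which each edge \((u,v)\) carries a map \(f_{uv}\colon\Sigma\to\Sigma'\). Labels \(l_u\in\Sigma\) and \(l_v\in\Sigma'\) satisfy the edge if \(f_{uv}(l_u)=l_v\).

\begin{theorem}[\cite{almss,raz}]
For every \(\delta>0\) there are finite sets \(\Sigma,\Sigma'\) for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction \(\delta\) of them.
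\end{theorem}

Fix an integer \(K\ge2\). Draw a uniform edge \((u,v)\) and an independent uniform function \(\phi\colon\Sigma'\to\{1,\dots,K\}\). We call \(e=(v,\phi)\) a \emph{test} and write \(\Pr\) for the joint law of \((u,e)\). For fixed \(\delta\) and \(K\) the number of tests is polynomial. A label \(l\) of \(u\) falls in the \emph{bin} \(b_{u,e}(l)\coloneqq\phi(f_{uv}(l))\). Define vectors indexed by tests and bins,
\[
 d_{u,l}(e,b)\coloneqq\Pr(e\mid u)\left(\mathbf 1\{b_{u,e}(l)=b\}-\frac1K\right),
\]
and let
\[
 \mathcal D\coloneqq\sum_u\Pr(u)\,\conv\{\pm d_{u,l}\mid l\in\Sigma\}.
\]

\begin{lemma}\label{lem:hash}
In a yes-instance there are labels \(l_u\) and bins \(b_e\) with \(b_{u,e}(l_u)=b_e\) whenever \(\Pr(u,e)>0\). In a no-instance, every \(d\in\mathcal D\) satisfies \(\norm d_1\le\eta\), where \(\eta\coloneqq\sqrt{K\delta}\).
\end{lemma}
\begin{proof}
For the first claim, take a satisfying labeling and \(b_e=\phi(l_v)\).

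For the second, convexity lets us assume \(d=\sum_u\Pr(u)\,\epsilon_ud_{u,l_u}\) with signs \(\epsilon_u\) and labels \(l_u\). Put
\[
 a_v(l')\coloneqq\E\big[\epsilon_u\mathbf 1\{f_{uv}(l_u)=l'\}\mid v\big],\qquad
 m_v\coloneqq\max_{l'}\Pr\big(f_{uv}(l_u)=l'\mid v\big).
\]
Then \(\sum_{l'}a_v(l')^2\le m_v\). Labeling each \(v\) by its maximizer shows that \(\E\,m_v\le\delta\). We have \(d(e,b)=\Pr(e)Z_b\), where
\[
 Z_b\coloneqq\sum_{l'}a_v(l')\left(\mathbf 1\{\phi(l')=b\}-\frac1K\right).
\]
The values of \(\phi\) are independent, so \(\E_\phi\sum_bZ_b^2\le m_v\). Cauchy--Schwarz now gives \(\norm d_1=\E\sum_b|Z_b|\le\sqrt{K\,\E\,m_v}\le\eta\).
\end{proof}

For fixed \(K\), the number \(\eta\) can be made as small as we wish.

\subsection{Discounted problems}
The reduction is a chain of blocks. Each block multiplies the difference between two values by a factor in \([0,1]\), and deciding whether nature can push this factor much above \(1/2\) is NP-hard. The factors are never negative, which is what keeps \(R^*\) small.

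\begin{theorem}\label{thm:hard-discounted}
Fix rational \(\vartheta\in(0,1)\) and \(r\in(0,1]\), and constants \(C>0\) and \(\alpha>1/(1+\kappa/2)\). There is an \(\varepsilon>0\) such that it is NP-hard to find a policy \(\pi\) with
\[
 R(\pi)\le C\,(R^*)^\alpha+\varepsilon.
\]
This holds even if all uncertainty sets are centrally symmetric.
\end{theorem}
\begin{proof}
Let \(N\ge4\) be a constant, chosen below. Use Lemma~\ref{lem:hash} with \(K=2\) and \(\eta\le1/N\).

\emph{Construction.} Each block \(\ell=1,\dots,N\) has its own lazy states: \(u^+\) and \(u^-\) for every left vertex \(u\), a state \((e,b)\) for every test and bin, and four states \(o^\pm_1,o^\pm_2\). Its two entry distributions are
\[
 \beta^\pm_\ell\coloneqq\tfrac12\sum_u\Pr(u)\,[u^\pm]+\tfrac12\,[o_1^\pm],
\]
where \([j]\) is the point mass at \(j\). Put \(\beta^+_{N+1}\coloneqq[\bad]\) and \(\beta^-_{N+1}\coloneqq[\good]\). The exit distributions are as follows.
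\begin{enumerate}
\item The state \(o^\pm_1\) exits to \(o^\pm_2\), and \(o^\pm_2\) exits according to \(\beta^\pm_{\ell+1}\).
\item Each of \(u^+\) and \(u^-\) exits to \((e,b)\) with probability \(\frac12\Pr(e\mid u)+d(e,b)\), where nature picks \(d\in\conv\{\pm d_{u,l}\mid l\in\Sigma\}\).
\item The state \((e,b)\) exits according to \(s\beta^+_{\ell+1}+(1-s)\beta^-_{\ell+1}\), where nature picks \(s=s(e,b)\in[0,1]\).
\end{enumerate}
Since \(K=2\), the choices in item 2 are probability distributions. All uncertainty sets are centrally symmetric and have \(\ell_1\) diameter at most \(2r\).

Let \(\zeta\coloneqq6(\theta^2/2)^N\), with \(\theta\) as in \eqref{eq:theta}. At \(i_0\), the two actions lead to the distributions
\[
 \text{action }1\colon\ \tfrac12\beta_1^++\tfrac12[\good],\qquad
 \text{action }2\colon\ \tfrac12\beta_1^-+\tfrac\zeta2[\bad]+\tfrac{1-\zeta}2[\good].
\]

\emph{Value differences.} Given \(\tau\), let \(G_\ell(t)\) be the value of \(\beta^+_\ell\) minus that of \(\beta^-_\ell\), both started at time \(t\). Thus \(G_{N+1}=1\). The cost of action \(1\) minus that of action \(2\) is \(\frac\vartheta2(G_1(1)-\zeta)\).

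Every path through a block passes two lazy states, and their holding times \(T_1,T_2\) do not depend on which states these are. Condition on \(T_1\) and \(T_2\). The probability of leaving through \(\beta^+_{\ell+1}\) when starting from \(\beta^+_\ell\) then exceeds that when starting from \(\beta^-_\ell\) by \(\frac12(1+\langle d^+-d^-,s\rangle)\). Here \(d^+,d^-\in\mathcal D\) and \(s\) record nature's choices at the two exit times. Hence
\begin{align}\label{eq:block}
 G_\ell(t)=\E\left[\vartheta^{T_1+T_2}\,\frac{1+\langle d^+-d^-,s\rangle}2\,G_{\ell+1}(t+T_1+T_2)\right].
\end{align}
Each \(d\in\mathcal D\) sums to zero, so \(|\langle d,s\rangle|\le\frac12\norm d_1\le\frac12\). The middle factor in \eqref{eq:block} therefore lies in \([0,1]\), and \(G_1\ge0\) for every \(\tau\). In particular, action \(2\) shows that \(R^*\le\zeta\) in every instance.

\emph{No-instances.} The middle factor is at most \((1+\eta)/2\). So \(G_1\le(1+1/N)^N(\theta^2/2)^N\le\zeta/2\) for every \(\tau\). Thus action \(1\) is always optimal and \(R^*=0\), while action \(2\) has regret at least \(\vartheta\zeta/4\). Take \(\varepsilon\coloneqq\vartheta\zeta/16\). Then a policy with the stated guarantee plays action \(1\) with probability at least \(3/4\).

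\emph{Yes-instances.} At all times, let nature choose \(\pm d_{u,l_u}\) at \(u^\pm\) and \(s(e,b)=\mathbf 1\{b=b_e\}\). The middle factor equals \(1\), so \(G_1=\theta^{2N}\ge2\zeta\). Action \(1\) then has regret at least \(\vartheta\theta^{2N}/4\). A policy with the stated guarantee plays it with probability at most
\[
 \frac{4\,(C\zeta^\alpha+\varepsilon)}{\vartheta\,\theta^{2N}}.
\]
Since \(\theta^2=2^{-2/\kappa}\), the assumption on \(\alpha\) is equivalent to \((\theta^2/2)^\alpha<\theta^2\). So this probability is below \(1/2\) for a large enough constant \(N\).

The output therefore distinguishes the two cases. Our upper bounds on regret hold for all drifting \(\tau\), and our lower bounds are attained by fixed \(\tau\), so the proof applies to both models.
\end{proof}

\subsection{Layered problems}
The blocks above gain a factor \(2\) for every two uncertain steps. To gain a factor \(2\) in each step, we let nature repeatedly subdivide an interval of values.

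\begin{theorem}\label{thm:hard-layered}
Fix a rational \(\vartheta\in(0,1)\), an integer \(H\ge2\), and \(1\le\rho<2^{H-1}\). For problems that are layered of depth \(H\) from \(i_0\), it is NP-hard to find a policy \(\pi\) with \(R_{i_0}(\pi)\le\rho R^*_{i_0}\).
\end{theorem}
\begin{proof}
Put \(h\coloneqq H-1\) and \(K\coloneqq2^h\). Choose a rational \(\zeta\) with \(1/K<\zeta<1/\rho\), and use Lemma~\ref{lem:hash} with \(\eta<\zeta-1/K\). No state in this construction is lazy.

\emph{Subdivision.} For every test \(e\), create states \((e,j,b)\) for \(1\le j\le h\) and \(0\le b\le2^j\). Identify \((e,0,0)\) with \(\good\) and \((e,0,1)\) with \(\bad\). The state \((e,j,2b)\) moves to \((e,j-1,b)\). The state \((e,j,2b+1)\) moves to a mixture of \((e,j-1,b)\) and \((e,j-1,b+1)\) chosen by nature.

By induction on \(j\), the value of \((e,j,b)\) is nondecreasing in \(b\) and runs from \(0\) to \(\vartheta^j\). Apart from discounting, each step splits every increment into two nonnegative parts, in a proportion that nature chooses freely. Hence
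\[
 v(e,h,b)-v(e,h,b-1)=\vartheta^h\,\xi(e,b),\qquad b=1,\dots,K,
\]
where \(\xi(e,\cdot)\) is a probability vector. Nature can make it any point mass, separately for each \(e\).

\emph{Labels.} Create a state for every left vertex \(u\). There nature picks a label \(l\), or a mixture of labels. A test \(e\) is drawn from \(\Pr(\cdot\mid u)\) and a bin \(b\) is drawn uniformly. The next state is \((e,h,b)\) if \(b=b_{u,e}(l)\), and \((e,h,b-1)\) otherwise. Create also a state \(o\), which draws \(e\) from \(\Pr\) and \(b\) uniformly, and always moves to \((e,h,b-1)\). Then
\[
 \sum_u\Pr(u)\,v(u)-v(o)=\frac{\vartheta^{h+1}}K\,G,\qquad
 G\coloneqq\E\,\xi\big(e,b_{u,e}(l)\big)\in[0,1].
\]
Moreover, \(G=1/K+\langle d,\xi\rangle\) for some \(d\in\mathcal D\).

At \(i_0\), action \(1\) leads to \(\frac12\sum_u\Pr(u)[u]+\frac12[\good]\). Action \(2\) leads to \(o\) with probability \(1/2\), to \(\bad\) with probability \(\vartheta^{h+1}\zeta/(2K)\), and to \(\good\) otherwise. The problem is layered of depth \(h+1=H\). The cost of action \(1\) minus that of action \(2\) is \(L(G-\zeta)\), where \(L\coloneqq\vartheta^{h+2}/(2K)\).

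\emph{No-instances.} We always have \(G\le1/K+\eta<\zeta\). So action \(1\) is strictly optimal and \(R^*_{i_0}=0\). A policy with the stated guarantee must play action \(1\) with probability \(1\).

\emph{Yes-instances.} Nature achieves \(G=1\) by using the labels \(l_u\) and the point masses at \(b_e\). So action \(1\) has worst-case regret \(L(1-\zeta)\). On the other hand, \(G\in[0,1]\) for every \(\tau\). Playing action \(1\) with probability \(\zeta\) therefore has regret at most \(L\zeta(1-\zeta)\). Since \(\rho\zeta<1\), a policy with the stated guarantee cannot play action \(1\) with probability \(1\).
\end{proof}

\begin{remark}
Assume \(\mathrm P\ne\mathrm{NP}\), and let \(\alpha^*\) be the supremum of the exponents attainable in polynomial time for given rational \(\vartheta\) and \(r\). Wherever \eqref{eq:main-power} applies, Remark~\ref{rem:poly} and Theorems~\ref{thm:main} and~\ref{thm:hard-discounted} give
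\[
 \frac\kappa2\le\frac1{\alpha^*}-1\le42\,\kappa.
\]
The same bounds hold for symmetric regions, where by Remark~\ref{rem:odd} the nominal policy attains the upper one. We have not determined the exact constant, nor the exponent for a fixed environment with large \(\mu\). We also do not know whether Theorem~\ref{thm:main} holds separately for each initial state, as Theorem~\ref{thm:reflection} does.
\end{remark}

\end{document}
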